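# Tight Complexity of Decentralized Convex Optimization under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the gradient and communication complexity of minimizing an average of convex $(L_0,L_1)$-smooth functions over a network. Let $R$ bound the distance to a minimizer, let $\zeta$ bound the mean norm of the local gradients there, and put $S=\sqrt{(L_0+L_1\zeta)R^2/\epsilon}$. An accelerated method with private normalized steps reaches accuracy $\epsilon$ with $\mathcal O(1+S+L_1R)$ gradients per agent, which is optimal. On every connected graph of diameter $D$, the optimal number of communication rounds is $\Theta\big(D\,L_1R/\ln(1+L_1R/S)\big)$, once this quantity exceeds a fixed multiple of $D$. Here $L_0$ bounds the mean of the local constants. The lower bound covers randomized methods with any dimension-independent number of local steps. The bounds involve neither the initial gap nor a global bound on gradient dissimilarity. With noisy gradients, the method remains accelerated and has linear speedup in the number of agents.

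## 1 Introduction

Consider $N$ agents that communicate over a graph in order to solve

$$F^*=\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf^i(x),\tag{1}$$

where only agent $i$ has access to the convex function $f^i$. Classical theory bounds the curvature of $f^i$ by a constant. The $(L_0,L_1)$-smoothness condition of Zhang et al. [1] lets it grow as $L_0+L_1\|\nabla f^i\|$, which admits exponential and high-degree polynomial losses.

Jiang, Balu and Sarkar [2] initiated the study of (1) under this condition. Their main convex theorem states that clipped decentralized gradient descent needs $\mathcal O(L_0R^2/\epsilon+L_1R\ln(F_0/\epsilon))$ iterations, where $F_0$ is the initial gap. This bound is not accelerated, and $\ln F_0$ can be of order $L_1R$. It also omits heterogeneity. Large local gradients may cancel in the average while their curvatures add up, so $F$ need not be $(L_0,L_1)$-smooth [3], and results for a single function do not carry over. We show that every method pays for this effect, and we determine how much.

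**Table 1.** Bounds for convex problems. Here $S=\sqrt{(L_0+L_1\zeta)R^2/\epsilon}$, and $S_\sigma$ is $S$ with $\zeta+\sigma$ in place of $\zeta$, where $\sigma$ is the noise level.

| Result | Gradients per agent | Communication rounds |
|---|---|---|
| [2, Theorem 1], as stated (see Section 4) | $\mathcal O\big(\frac{L_0R^2}{\epsilon}+L_1R\ln\frac{F_0}\epsilon\big)$ | a global average and maximum per step |
| [4] applied to $F$, with a bound on $F_0$ | $\mathcal O\big(S+(1+L_1R)\ln\frac{eF_0}\epsilon\big)$ | $\mathcal O(D)$ per gradient |
| [4] applied to $F$, without one | contains $(L_1R)^{6/5}$ | $\mathcal O(D)$ per gradient |
| **Theorem 1, Corollaries 1–2** | $\Theta(1+S+L_1R)$ | $\mathcal O(D(1+S+L_1R))$ |
| **Theorem 2** | polynomially many | $\Theta\Big(\frac{D\,L_1R}{\ln(1+L_1R/S)}\Big)$ |
| **Theorem 3** (stochastic) | $\mathcal O\big(1+S_\sigma+L_1R+\frac{\sigma^2R^2}{N\epsilon^2}\big)$ | $\mathcal O(D(1+S_\sigma+L_1R))$ |

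**Contributions.**

1. We give a method that needs $\mathcal O(1+S+L_1R)$ local gradients and averaging steps, with no logarithmic factor (Theorem 1). It can be implemented on a spanning tree or by gossip, and its gradient count is optimal.
2. We determine the communication complexity on every connected graph (Theorem 2). For $L_1R\le S$, the method of Theorem 1 attains it. For $L_1R\gg S$, additional local work and longer messages save a factor of order $\ln(L_1R/S)$, and no more.
3. We extend the method to stochastic gradients (Theorem 3). Unlike [2, Theorem 3], the result needs neither a small $L_1$ nor globally bounded dissimilarity.

**Significance.** A method that treats $F$ as a single black box has the agents evaluate their gradients at a common point. Our agents deliberately disagree: each adds a short normalized step on its own function to a shared accelerated step. The gain from these private steps is proportional to the mean of the local gradient norms, even when the gradients cancel. That mean is also what controls the curvature of $F$, so the gain pays for the iterations in which the shared step must be clipped.

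## 2 Related Work

**$(L_0,L_1)$-smooth optimization.** Accelerated methods for one convex function appear in [5, 6, 7]. Rudomanov et al. [8] prove the lower bound $\Omega(\sqrt{L_0R^2/\epsilon}+L_1R)$ and match it up to a logarithm, which Lobanov [4] removes. The stochastic problem for one function is treated in [9].

Lobanov also studies the larger class $\|\nabla^2F\|\le H_0+H_1(F-F^*)$. Without a bound on the initial gap, the optimal $H_1$-term for that class is $(H_1R^2)^{3/5}$. Our $F$ belongs to it with $H_0=\mathcal O(L_0+L_1\zeta)$ and $H_1=\mathcal O(L_1^2)$, which gives the second and third rows of Table 1.

The closest work on sums is [10]. It assumes that each component is bounded below, counts the total number of component queries, and shows that heterogeneity affects this count. Variance reduction gives it a better dependence on $N$ in that measure. Its upper bound has a squared logarithm of the initial gap, which can be of order $(L_1R)^2$, and it does not address communication.

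Algorithm 1 borrows three devices. The normalized-gradient start is used in [4, 9]. Weights with two growth regimes come from [11, 4]. Damping an accelerated step instead of rejecting it is due to Carmon et al. [12]. The ingredient added here is the private step.

**Decentralized $L_0$-smooth optimization.** Arjevani and Shamir [13] and Scaman et al. [14] prove communication lower bounds by giving alternate links of a chain to different agents. Patel et al. [15] use such a chain for zero-respecting methods with many local steps. We combine this splitting with the random rotations and slack regions of Woodworth and Srebro [16]. Spanning-tree averaging and Chebyshev gossip are used as in [14]. The upper bound in Theorem 2 applies Nesterov's scheme for a maximum of smooth functions [17, Section 2.3] to weighted Moreau envelopes.

**Decentralized $(L_0,L_1)$-smooth optimization.** Following [2], Luo et al. [3] analyze nonconvex problems under a uniform dissimilarity bound. The combination $L_0+L_1\zeta$ appears there, with $\zeta$ bounding the dissimilarity on all of $\mathbb R^d$. Bo and Wang [18] prove convergence over directed graphs without such a bound. We know of no earlier matching communication bounds for the convex problem.

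## 3 Preliminaries and Problem Formulation

We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$. Let $\operatorname{dir}(g)=g/\|g\|$, with $\operatorname{dir}(0)=0$, and let $\psi(u)=e^u-u-1$. Note that $\psi(u)\le\frac34u^2$ on $[0,1]$.

**Graph theory.** The graph $\mathcal G$ is undirected and connected, with $N\ge2$ vertices and diameter $D$. In one round, every agent may send a message to each neighbor.

A *$\nu$-average* of vectors $v^1,\dots,v^N$ is a single vector $\hat v$, known to all agents, such that

$$\|\hat v-\operatorname{avg}_iv^i\|\le\nu\operatorname{avg}_i\|v^i\|.$$

The following assumption is needed only when such averages are computed by gossip.

**Assumption 1.** The mixing matrix $\Pi$ is symmetric, doubly stochastic, and supported on the diagonal and the edges of $\mathcal G$. Apart from the simple eigenvalue $1$, its eigenvalues have modulus at most $\sqrt\rho$, where $0<\rho<1$.

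**$(L_0,L_1)$-smoothness.** All agents start at the origin. Fix $L_0,L_1,R,\epsilon>0$ and $\zeta\ge0$.

**Assumption 2.** Each $f^i$ is convex and differentiable. There are $L_0^i\ge0$ with $\operatorname{avg}_iL_0^i\le L_0$ such that

$$\|\nabla f^i(y)-\nabla f^i(x)\|\le\big(L_0^i+L_1\|\nabla f^i(x)\|\big)\|y-x\|\quad\text{whenever }\|y-x\|\le1/L_1 .$$

The function $F$ has a minimizer $x^*$ with $\|x^*\|\le R$ and $\operatorname{avg}_i\|\nabla f^i(x^*)\|\le\zeta$.

Every convex problem considered in [2] satisfies this with a finite $\zeta$. As in [10], the constants $L_0^i$ may differ. We call an instance *uniform* if $L_0^i=L_0$ and $\|\nabla f^i(x^*)\|\le\zeta$ for all $i$. Put

$$L=L_0+L_1\zeta,\qquad S=\sqrt{\frac{LR^2}{\epsilon}},\qquad Q=\frac{L_1R}{\ln(1+L_1R/S)}.$$

We always have $Q\ge S$, and $Q\le S/\ln2$ when $L_1R\le S$.

For $\Lambda>0$, *rescaling by $\Lambda$* replaces $f^i(x)$ with $L_1^2\Lambda^{-1}f^i(x/L_1)$. Its effect on the parameters is

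$$(L_0,L_1,\zeta,\sigma,R,\epsilon)\mapsto\Big(\frac{L_0}\Lambda,\ 1,\ \frac{L_1\zeta}\Lambda,\ \frac{L_1\sigma}\Lambda,\ L_1R,\ \frac{L_1^2\epsilon}\Lambda\Big).\tag{2}$$

Here $\sigma$ is the noise level of Section 5, which is zero for exact gradients. A problem is *normalized* if $L_1=1$ and $L_0+\zeta+\sigma\le1$.

## 4 Deterministic Setting

Algorithm 1 is written for a normalized problem. We denote by $P$ the projection onto $\mathcal B=\{x:\|x\|\le R\}$. Variables with a superscript $i$ are private. All others have the same value at every agent.

> **Algorithm 1: Acceleration with private normalized steps**
>
> **Input:** $R$ and an integer $T\ge10R$.
>
> Set $\kappa=R^2/T$, $\ A_\circ=4(1+\kappa)$, $\ A_0=e^{-\sqrt\kappa}/24$, $\ \nu=R^2/(72T^3)$, $\ z_0=0$.
>
> **Local start.** If $R\le1$, set $x_0^i=0$. Otherwise set $w_0^i=0$ and, for $j=0,\dots,T-1$, compute
> $$q_j^i=\nabla f^i(w_j^i),\qquad w_{j+1}^i=P\big(w_j^i-\sqrt\kappa\operatorname{dir}(q_j^i)\big).$$
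> Let $x_0^i$ be a point $w_j^i$ with the smallest $\|q_j^i\|$.
>
> **Main loop.** For $k=0,1,\dots$, while $A_k<T^2$:
>
> 1. Set $\theta_k=(A_k+A_\circ)^{-1/2}$, $\ y_k^i=(1-\theta_k)x_k^i+\theta_kz_k$, and $g_k^i=\nabla f^i(y_k^i)$.
> 2. Compute $\nu$-averages $\hat g_k$ of the $g_k^i$ and $\hat\lambda_k$ of the $\|g_k^i\|$.
> 3. Set $\alpha_k=\frac1{4(2+\hat\lambda_k)}$, $\ a_k=\min\{\theta_kA_k,\ \alpha_k/\theta_k\}$, and $A_{k+1}=A_k+a_k$.
> 4. Set $z_{k+1}=P(z_k-a_k\hat g_k)$ and
> $$x_{k+1}^i=\frac{A_kx_k^i+a_k\big(z_k-a_k\hat g_k-\kappa\theta_k\operatorname{dir}(g_k^i)\big)}{A_{k+1}}.$$
>
> **Output:** $x_K^i$, where $K$ is the number of iterations of the main loop.

We call iteration $k$ *clipped* if $a_k<\theta_kA_k$. Lemmas 1–4 concern normalized problems satisfying Assumption 2. All proofs are in the appendix. The first lemma is standard (see [6]).

**Lemma 1.** Let $m^i(x)=L_0^i+\|\nabla f^i(x)\|$. For all $x,y$, with $u=\|y-x\|$,

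$$\|\nabla f^i(y)-\nabla f^i(x)\|\le m^i(x)(e^u-1),$$

$$f^i(y)\le f^i(x)+\langle\nabla f^i(x),y-x\rangle+m^i(x)\psi(u).$$

We will track the value of each $f^i$ at its own agent's iterate. The next lemma turns such information into a guarantee for $F$ at one point.

**Lemma 2.** Suppose that $\|p^i-x\|\le u$ for all $i$, and let $Z=\operatorname{avg}_if^i(p^i)-F^*+u$. Then $Z\ge0$ and

$$F(x)-F^*\le Z+4(1+Z)(e^u-1).$$

Define

$$\Phi_k=A_k\big(\operatorname{avg}_if^i(x_k^i)-F^*\big)+\tfrac12\|z_k-x^*\|^2,\qquad m_k=1+\operatorname{avg}_i\|\nabla f^i(y_k^i)\|.$$

**Lemma 3.** Algorithm 1 has the following properties.

- (a) $\Phi_0\le\frac32R^2$.
- (b) $\sum_ka_k\theta_k\le3T$. For all $i,j,k$, we have $A_k\|x_k^i-x_k^j\|\le7R^2$ and $\Phi_k\ge-7R^2$.
- (c) At most $78T$ iterations are not clipped.

**Lemma 4.** Every iteration satisfies $\Phi_{k+1}\le\Phi_k+\kappa a_k\theta_k(3-m_k/2)$.

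The negative term in Lemma 4 comes from the private steps. In a clipped iteration $a_k\theta_km_k\ge1/15$, however large the gradients are. This limits the number of clipped iterations to $\mathcal O(R^2/\kappa)=\mathcal O(T)$.

**Theorem 1 (Convex, deterministic).** Let Assumption 2 hold, and let $T\ge10\max\{L_1R,S\}$ be an integer. Rescale by $\Lambda=\epsilon T^2/(100R^2)$, run Algorithm 1 on the rescaled problem, and put $\hat x^i=x_K^i/L_1$. Then $K\le650T$ and

$$F(\hat x^i)-F^*\le\epsilon\quad\text{for every agent }i.$$

In particular, it suffices for each agent to evaluate

$$\mathcal O\Big(1+L_1R+\sqrt{(L_0+L_1\zeta)R^2/\epsilon}\Big)$$

gradients.

The method uses no function values, and it needs $L_0$ and $\zeta$ only to choose $T$. The topology enters through the cost of averaging.

**Corollary 1.** With messages of $\mathcal O(d)$ real numbers, the method of Theorem 1 can be run in $\mathcal O(DT)$ rounds. Under Assumption 1 it can also be run without a spanning tree or a leader, in

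$$\mathcal O\Bigg(\frac{T}{\sqrt{1-\sqrt\rho}}\,\ln\frac{NT}{\min\{1,L_1R\}}\Bigg)$$

rounds.

We now compare with all methods. A *$K$-round method* has stages $0,\dots,K$, with one communication round between consecutive stages. In each stage, agent $i$ makes at most $M$ adaptive queries for $(f^i(x),\nabla f^i(x))$ at arbitrary points. Messages and computation are unrestricted. The agents know the graph and the parameters, and they share a random seed.

Let $\mathcal K(\mathcal G)$ be the least $K$ for which there is an $M$ with the following property: in every dimension, some $K$-round method achieves $\mathbb EF(\hat x^i)-F^*\le\epsilon$ for all agents and all instances of Assumption 2. Thus $M$ may be arbitrarily large, but it may not grow with $d$. Without this restriction, agents could tabulate and exchange their functions.

**Theorem 2 (Communication complexity).** There is an absolute constant $C$ such that, for every connected graph and all parameters with $Q\ge200$,

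$$\frac{DQ}{100}\le\mathcal K(\mathcal G)\le C\,DQ,\qquad Q=\frac{L_1R}{\ln\big(1+L_1\sqrt{\epsilon/(L_0+L_1\zeta)}\big)}.$$

The upper bound is attained by a deterministic method with a number of queries polynomial in $N$, $L_1R$ and $S$. On a path, the lower bound $DQ/200$ holds already for uniform instances.

For $L_1R\le S$, Algorithm 1 attains this bound with one gradient per averaging step, so additional local steps can save only a constant factor. For $L_1R\gg S$, a second method attains it (Appendix A.2).

A path has a mixing matrix with $1-\sqrt\rho=\sin^2\frac\pi{2N}=\Theta(D^{-2})$. Hence the gossip bound in Corollary 1 is optimal in the worst case up to logarithmic factors.

**Corollary 2.** Let $L_0R^2\ge4\epsilon$. Suppose that a method reaches expected error at most $\epsilon$ on all instances of Assumption 2, in all dimensions, with at most $J$ queries per agent and any amount of communication. Then $1+J=\Omega(1+S+L_1R)$.

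Since $Q\to\infty$ as $\zeta\to\infty$, no dimension-free bound that omits heterogeneity can hold. In particular, [2, Theorem 1] needs further hypotheses.

This can also be seen directly. Take $f^1(x)=x^2/2+x$, $f^2(x)=-x$, $(L_0,L_1)=(1,1/3)$, and all mixing weights equal to $1/2$. At $(x^1,x^2)=(0,1)$, the step size of [2, Algorithm 1] is $1/2$, and that algorithm leaves both points unchanged. Its error stays at $F(1/2)-F^*=1/16$. Our proofs use no result of [2].

## 5 Stochastic Setting

We use the noise condition of [2] without its dissimilarity condition.

**Assumption 3.** A query by agent $i$ at $x$ returns an unbiased estimate of $\nabla f^i(x)$ whose error has norm at most $\sigma$ almost surely. Different queries use independent samples.

We make two changes to Algorithm 1. Each gradient is replaced by the mean of $B\ge1$ samples. The norms that define $\hat\lambda_k$ are computed from a second, independent batch at $y_k^i$.

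**Theorem 3 (Convex, stochastic).** Let Assumptions 2 and 3 hold, and let $T$ be an integer with

$$T\ge\max\Bigg\{10L_1R,\ \ 10\sqrt{\frac{(L+L_1\sigma)R^2}\epsilon},\ \ \frac{10^4\sigma^2R^2}{NB\epsilon^2}\Bigg\}.$$

With the rescaling of Theorem 1, the modified algorithm satisfies $\mathbb EK\le650T$ and $\mathbb EF(\hat x^i)-F^*\le\epsilon$ for every $i$.

Write $S_\sigma=\sqrt{(L+L_1\sigma)R^2/\epsilon}$ and $V=\sigma^2R^2/(N\epsilon^2)$. Choose $T$ from the first two terms and then $B$ from the third. In expectation, the method uses $\mathcal O(D(1+S_\sigma+L_1R))$ rounds and $\mathcal O(1+S_\sigma+L_1R+V)$ samples per agent. The sample count does not depend on the topology.

Moreover,

$$\sqrt{L_1\sigma R^2/\epsilon}=(L_1R)^{1/2}(NV)^{1/4}\le L_1R+N+V.$$

So whenever $N=\mathcal O(S+L_1R+V)$, the sample count is of the order of the optimal deterministic cost plus the usual statistical term $V$.

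**Limitations.** For $L_1R\gg S$, the optimal gradient and round counts are attained by different methods, and the second method uses long messages. The lower bound on an arbitrary graph uses unequal local constants; for uniform instances we prove it on paths. We do not know whether the term $\sqrt{L_1\sigma R^2/\epsilon}$ is necessary for very large $N$. Constants have not been optimized, and we report no experiments.

## 6 Conclusion and Impact Statement

For convex decentralized problems under relaxed smoothness, the two numbers $L_1R$ and $\sqrt{(L_0+L_1\zeta)R^2/\epsilon}$ determine the gradient complexity. Together with the diameter, they also determine the communication complexity. Heterogeneity has an unavoidable cost, but only its size at a solution matters. It remains open whether one method with short messages can attain both optimal counts in every regime. The work is theoretical, and its intended use is to guide the design of distributed methods.

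## A Technical Appendices and Supplementary Material

### A.1 Analysis of Algorithm 1

We prove Lemmas 3 and 4 for the noisy algorithm of Section 5, with an additional noise term in Lemma 4. Exact gradients are the case $\sigma=0$. Normalization gives $\operatorname{avg}_im^i(x^*)+\sigma\le1$.

#### Proof of Lemma 1

Divide the segment $[x,y]$ into $n\ge u$ equal pieces. Along each piece, the gradient changes by at most $u/n$ times the value of $m^i$ at its start. Hence $m^i$ grows by a factor of at most $1+u/n$ per piece. The total change of the gradient is at most

$$m^i(x)\big((1+u/n)^n-1\big)\le m^i(x)(e^u-1).$$

Integrating this bound along the segment gives the second inequality. ∎

#### Proof of Lemma 2

Let $E^i(p)=f^i(p)-f^i(x^*)-\langle\nabla f^i(x^*),p-x^*\rangle\ge0$. The gradients at $x^*$ sum to zero and $\zeta\le1$, so

$$0\le\operatorname{avg}_iE^i(p^i)=\operatorname{avg}_if^i(p^i)-F^*-\operatorname{avg}_i\langle\nabla f^i(x^*),p^i-x\rangle\le Z.$$

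Fix $p$ and put $v=\|\nabla E^i(p)\|$, so that $m^i(p)\le m^i(x^*)+v$. Apply Lemma 1 from $p$ to $p-\operatorname{dir}(\nabla E^i(p))$. Since $E^i\ge0$,

$$0\le E^i(p)-v+\tfrac34\big(m^i(x^*)+v\big).$$

Thus $m^i(p)\le4m^i(x^*)+4E^i(p)$, and $\operatorname{avg}_im^i(p^i)\le4(1+Z)$.

Lemma 1 also gives $f^i(x)\le f^i(p^i)+m^i(p^i)(e^u-1)$. Averaging over $i$ completes the proof. ∎

#### Proof of Lemma 3

Since $\kappa\le T$, we have $4\le A_\circ\le8T$. In every iteration $A_k<T^2$, and therefore

$$\frac1{3T}\le\theta_k\le\frac12,\qquad\kappa\theta_k^2\le\frac14,\qquad a_k\le\min\Big\{\frac{A_k}2,\,T\Big\},\qquad A_{k+1}\le\frac32T^2.\tag{3}$$

**(a)** If $R\le1$, Lemma 1 at $x^*$ gives $F(0)-F^*\le\psi(R)\le R^2$, which suffices.

Let $R>1$. Fix an agent and omit its index. For each $j$,

$$\|w_{j+1}-x^*\|^2\le\|w_j-x^*\|^2-2\sqrt\kappa\,\langle\operatorname{dir}(q_j),w_j-x^*\rangle+\kappa.$$

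Summing and using $R^2=\kappa T$, we find a $j<T$ with $\langle\operatorname{dir}(q_j),w_j-x^*\rangle\le\sqrt\kappa$.

Put $v=x^*+(1+\sqrt\kappa)\operatorname{dir}(q_j)$. Then $\langle q_j,v-w_j\rangle\ge\|q_j\|$ and $\|v-w_j\|\le4R$. By the noise bound, monotonicity of $\nabla f$ and Lemma 1,

$$\|q_j\|\le\langle\nabla f(v),v-w_j\rangle+4R\sigma\le4R\big(m(x^*)e^{1+\sqrt\kappa}+\sigma\big).$$

The choice of $x_0$ gives $\|\nabla f(x_0)\|\le\|q_j\|+\sigma$. By convexity,

$$f(x_0)-f(x^*)\le2R(\|q_j\|+\sigma)\le22R^2e^{\sqrt\kappa}\big(m(x^*)+\sigma\big).$$

After averaging over the agents, the first term of $\Phi_0$ is at most $R^2$. The second is at most $R^2/2$.

**(b)** Let $U_k=A_k+A_\circ$. By (3), $U_{k+1}\le\frac32U_k$, so

$$a_k\theta_k\le\big(1+\sqrt{3/2}\big)\big(\sqrt{U_{k+1}}-\sqrt{U_k}\big).$$

Hence $\sum_{k<n}a_k\theta_k\le(1+\sqrt{3/2})\sqrt{A_n}\le3T$.

The shared terms in step 4 cancel in $x^i-x^j$. Therefore

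$$A_n\|x_n^i-x_n^j\|\le A_0\|x_0^i-x_0^j\|+2\kappa\sum_{k<n}a_k\theta_k\le R^2+6R^2.$$

Here the initial term vanishes if $R\le1$, and it is at most $R/12$ otherwise. Now apply Lemma 2 with $p^i=x_n^i$, $x=x_n^1$ and $u=7R^2/A_n$. The inequality $Z\ge0$ gives $\Phi_n\ge-7R^2$.

**(c)** An unclipped iteration with $A_k\le A_\circ$ increases $\ln A_k$ by at least $1/(2\sqrt{2A_\circ})$. Also,

$$\ln(A_\circ/A_0)=\ln A_\circ+\sqrt\kappa+\ln24\le3.1\sqrt{A_\circ}.$$

So there are at most $1+9A_\circ\le73T$ such iterations.

An unclipped iteration with $A_k>A_\circ$ has $a_k\ge\sqrt{A_k/2}$. By (3), it increases $\sqrt{A_k}$ by more than $1/4$. There are at most $4T+1\le5T$ of these. ∎

#### Proof of Lemma 4

We omit the index $k$ and mark the next iterate by $+$. Put

$$G=\operatorname{avg}_i\nabla f^i(y^i),\qquad\xi=\operatorname{avg}_ig^i-G,\qquad\chi=\hat g-G-\xi.$$

We prove

$$\Phi_+\le\Phi+\kappa a\theta\Big(3-\frac m2\Big)+\mathcal E,\qquad\mathcal E=a\langle\xi,\,aG+x^*-z\rangle+a^2\|\xi\|^2.\tag{4}$$

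For exact gradients, $\xi=0$ and this is the lemma.

Since $\sigma\le1$ and $\nu\le1/4$, we have $2+\hat\lambda\in[\frac34m,\frac{15}4m]$ and $\operatorname{avg}_i\|g^i\|\le m$. Thus

$$\frac1{15}\le\alpha m\le\frac13,\qquad\|\chi\|\le\nu m,\qquad\|\hat g\|\le\frac54m,\qquad\|\xi\|\le1.\tag{5}$$

*Descent.* Let $b=\kappa\theta^2$ and $\tilde x^i=y^i-a\theta\hat g-b\operatorname{dir}(g^i)$. Since $a\theta\le\alpha$, the bounds (3) and (5) give $\|\tilde x^i-y^i\|\le\frac5{12}+\frac14<1$. Moreover,

$$\langle\nabla f^i(y^i),\operatorname{dir}(g^i)\rangle\ge\|\nabla f^i(y^i)\|-2\sigma,\qquad\operatorname{avg}_im^i(y^i)\le m.$$

Lemma 1 now yields

$$\begin{aligned}\operatorname{avg}_i\big[f^i(\tilde x^i)-f^i(y^i)\big]&\le-a\theta\langle G,\hat g\rangle-b(m-3)+\tfrac32m\big(a^2\theta^2\|\hat g\|^2+b^2\big)\\&\le-a\theta\langle G,\hat g\rangle+\tfrac{a\theta}2\|\hat g\|^2+b\big(3-\tfrac58m\big).\end{aligned}\tag{6}$$

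*Coupling.* Step 4 can be written as

$$A_+x_+^i=\Big(A_+-\frac a\theta\Big)x^i+\frac a\theta\,\tilde x^i.$$

Both coefficients are nonnegative because $a/\theta\le A$. By convexity, the first term of $\Phi$ increases by at most

$$\frac a\theta\operatorname{avg}_i\big[f^i(\tilde x^i)-(1-\theta)f^i(x^i)-\theta f^i(x^*)\big]\le\frac a\theta\operatorname{avg}_i\big[f^i(\tilde x^i)-f^i(y^i)\big]+a\langle G,z-x^*\rangle.$$

Since $x^*\in\mathcal B$, the second term of $\Phi$ increases by at most $-a\langle\hat g,z-x^*\rangle+\frac{a^2}2\|\hat g\|^2$. Adding these two bounds and using (6),

$$\Phi_+-\Phi\le\kappa a\theta\big(3-\tfrac58m\big)+a\langle\xi+\chi,\ a\hat g+x^*-z\rangle.$$

*Averaging error.* The last term equals $\mathcal E+a\langle\chi,\,a\xi+a\hat g+x^*-z\rangle$. By (3) and (5),

$$\|a\xi+a\hat g+x^*-z\|\le\tfrac94am+2R\le\frac3{4\theta}+2R\le3T.$$

The contribution of $\chi$ is therefore at most

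$$3T\nu am=\frac{\kappa am}{24T}\le\frac{\kappa a\theta m}8.$$

This proves (4). ∎

#### Proof of Theorem 1

We have $\Lambda\ge L$, so the rescaled problem is normalized. We work in the rescaled variables and put $\eta=R^2/T^2\le1/100$. By (2), the target accuracy is $100\eta$.

Summing Lemma 4 and using Lemma 3(a,b) gives, for all $n\le K$,

$$\Phi_n+\frac\kappa2\sum_{k<n}a_k\theta_km_k\le\frac32R^2+9\kappa T\le12R^2.\tag{7}$$

Since $\Phi_n\ge-7R^2$, it follows that $\sum_ka_k\theta_km_k\le38T$. Each clipped iteration contributes $\alpha_km_k\ge1/15$ to this sum. So at most $570T$ iterations are clipped, and Lemma 3(c) gives $K\le650T$.

Apply Lemma 2 with $p^i=x_K^i$, $x=x_K^j$ and $u=7R^2/A_K\le7\eta$. Since $A_K\ge T^2$,

$$0\le T^2Z\le A_KZ\le\Phi_K+7R^2.\tag{8}$$

By (7), $Z\le19\eta$. Therefore

$$F(x_K^j)-F^*\le Z+4(1+Z)(e^{7\eta}-1)\le100\eta.\tag{9}$$

∎

#### Proof of Corollary 1

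Summing up a breadth-first tree and broadcasting the result gives an exact average in at most $2D$ rounds.

For gossip, put $\gamma=1-\sqrt\rho$. Let $C_J$ be the Chebyshev polynomial of degree $J$, and let $W=C_J(\Pi/\sqrt\rho)/C_J(1/\sqrt\rho)$. Multiplication by $W$ takes $J$ rounds, and

$$\big\|W-\tfrac1N\mathbf 1\mathbf 1^\top\big\|\le\frac1{C_J(1/\sqrt\rho)}\le2(1+\sqrt\gamma)^{-J}.$$

For some $J=\mathcal O(\gamma^{-1/2}\ln(N/\nu))$, all entries satisfy $|W_{ij}-1/N|\le\nu/N$. Each agent then holds a vector with the accuracy required of a $\nu$-average.

All entries of $W$ are positive, which forces $J\ge D$. For $J$ further rounds, each agent keeps the lexicographically largest among its own vector and those of its neighbors. All agents then hold the same vector. It remains to substitute $\nu=(L_1R)^2/(72T^3)$. ∎

### A.2 Proof of Theorem 2: upper bound

Rescale by $\Lambda=L$ and put $r=\ln(1+\sqrt\epsilon)$ in the new variables, so that $Q=R/r$. If $r<4$, then $\max\{R,S\}\le4Q$, and Corollary 1 gives the result. From now on assume $s:=r/4\ge1$.

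**Step 1: a surrogate objective.** For an integer $\mu\ge1$, let

$$\mathcal M_\mu^i(x)=\min_p\Big\{f^i(p)+\frac\mu2\|p-x\|^2\Big\},$$

and let $p_\mu^i(x)$ be the minimizer. Let $\mathcal W$ be the set of vectors $w$ of $N$ positive integers with $\sum_iw_i\le4N$. Define

$$H(x)=\max_{w\in\mathcal W}\operatorname{avg}_i\mathcal M^i_{w_i}(x)\le F(x).$$

We claim that

$$H(x)\le F^*+s^2\quad\Longrightarrow\quad F(x)-F^*\le\epsilon.\tag{10}$$

Put $\zeta_i=\|\nabla f^i(x^*)\|$ and $w_i^0=1+\lfloor\zeta_i\rfloor$, so that $\sum_iw_i^0\le2N$. Bounding $f^i$ below by its tangent at $x^*$ gives

$$\operatorname{avg}_i\mathcal M^i_{w_i^0}(x)\ge F^*-\operatorname{avg}_i\frac{\zeta_i^2}{2w_i^0}\ge F^*-\frac12.$$

Let $w_i$ be the least integer greater than $w_i^0$ with $\|p^i_{w_i}(x)-x\|\le2s$. It exists because $p_\mu^i(x)\to x$ as $\mu\to\infty$. For $w_i^0<\mu<w_i$, using $p_\mu^i(x)$ as a candidate in $\mathcal M_{\mu-1}^i(x)$ shows that

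$$\mathcal M_\mu^i(x)-\mathcal M_{\mu-1}^i(x)\ge\tfrac12\|p_\mu^i(x)-x\|^2>2s^2.$$

Suppose that $\sum_i(w_i-w_i^0-1)\ge N$. Starting from $w^0$, make exactly $N$ of these unit increments. The resulting vector lies in $\mathcal W$, so

$$H(x)>F^*-\tfrac12+2s^2>F^*+s^2,$$

a contradiction.

Hence $\sum_iw_i<4N$, that is, $w\in\mathcal W$. It follows that $\operatorname{avg}_if^i(p_{w_i}^i(x))\le H(x)\le F^*+s^2$. Lemma 2 with $u=2s$ and $Z\le s^2+2s$ gives

$$F(x)-F^*\le4(1+s)^2e^{2s}\le4e^r\le(e^r-1)^2=\epsilon,$$

where we used $r\ge4$. This proves (10).

**Step 2: a model of $H$ in $D$ rounds.** Fix a common point $y\in\mathcal B$ and a tolerance $\tau>0$. For each $\mu\in\{1,\dots,4N\}$, agent $i$ finds a point $p$ such that $g=\nabla f^i(p)$ satisfies

$$\|y-p-g/\mu\|\le\tau.\tag{11}$$

It forms the affine function $\ell_\mu^i(x)=f^i(p)+\langle g,x-p\rangle-\|g\|^2/(2\mu)$. The tangent at $p$ and the candidate $p$ give, respectively, the two bounds

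$$\ell_\mu^i(x)\le\mathcal M_\mu^i(x)\le\ell_\mu^i(x)+\frac\mu2\|x-p-g/\mu\|^2.$$

The last term is at most $\mu\|x-y\|^2+\mu\tau^2$.

All these affine functions reach all agents in $D$ rounds. Every agent then knows the convex function $\ell=\max_{w\in\mathcal W}\operatorname{avg}_i\ell^i_{w_i}$, which satisfies

$$\ell(x)\le H(x)\le\ell(x)+4\|x-y\|^2+4\tau^2.\tag{12}$$

**Step 3: acceleration.** Let $n=\lceil6R/s\rceil$ and $\tau^2=1/(8n)$. In this step, $a_k=(k+1)/16$, $A_k=k(k+1)/32$ and $x_0=z_0=0$. For $k<n$, the agents build the model $\ell_k$ at $y_k=(A_kx_k+a_kz_k)/A_{k+1}$ and compute

$$z_{k+1}=\arg\min_{z\in\mathcal B}\Big\{a_k\ell_k(z)+\tfrac12\|z-z_k\|^2\Big\},\qquad x_{k+1}=\frac{A_kx_k+a_kz_{k+1}}{A_{k+1}}.$$

By (12), convexity of $\ell_k$, and $8a_k^2\le A_{k+1}$,

$$\begin{aligned}A_{k+1}H(x_{k+1})&\le A_k\ell_k(x_k)+a_k\ell_k(z_{k+1})+\tfrac12\|z_{k+1}-z_k\|^2+4A_{k+1}\tau^2\\&\le A_kH(x_k)+a_kF^*+\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+4A_{k+1}\tau^2.\end{aligned}$$

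The second line uses strong convexity of the problem defining $z_{k+1}$, together with $\ell_k(x^*)\le F^*$. Summing over $k$,

$$H(x_n)-F^*\le\frac{16R^2}{n^2}+4n\tau^2\le s^2.$$

By (10), $x_n$ is an $\epsilon$-solution. The number of rounds is $Dn=D\lceil24Q\rceil$.

**Step 4: the number of local queries.** Let $\phi=f^i+\frac\mu2\|\cdot-y\|^2$, with minimizer $p_*$. Put $v=y-p_*=\nabla f^i(p_*)/\mu$. Monotonicity of $\nabla f^i$ between $p_*$ and $x^*$ gives

$$\big\langle v-\nabla f^i(x^*)/\mu,\ v-(y-x^*)\big\rangle\le0.$$

So $v$ lies in the ball whose diameter joins $\nabla f^i(x^*)/\mu$ and $y-x^*$. In particular, $\|v\|\le N+2R$.

With the origin moved to $y$, the two summands of $\phi$ thus satisfy Assumption 2 with $L_1=1$ and all other parameters polynomial in $N$ and $R$. Agent $i$ can simulate the method of Theorem 1 on this pair by itself.

We have $\|p-p_*\|^2\le2(\phi(p)-\phi(p_*))$. The left side of (11) equals $\|\nabla\phi(p)\|/\mu$. It is at most $(1+m^i(p_*))\|p-p_*\|$ when $\|p-p_*\|\le1$, and $m^i(p_*)\le N+4N(N+2R)$. An inverse-polynomial accuracy in $\phi$ therefore ensures (11). The number of queries is polynomial in $N$ and $R$, and it does not depend on $d$. ∎

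### A.3 Proof of Theorem 2: lower bound

Again rescale by $\Lambda=L$, so that $L_1=1$, $L_0+\zeta=1$ and $Q=R/r$ with $r=\ln(1+\sqrt\epsilon)$. We choose two sets of agents $I_1,I_2$ at graph distance $\Delta$, and a weight $c$.

- On a general graph, take two single agents at distance $\Delta=D$, and let $c=N/2$.
- For uniform instances on a path, take the first and the last $\lceil N/4\rceil$ agents, and let $c=1$. Then $\Delta\ge D/2$.

In both cases $\omega:=c|I_1|/N\in[\frac14,\frac12]$. Let $n=\lfloor Q/48\rfloor$. Since $Q\ge200$, we have $n-1\ge Q/100$. It suffices to show that every method with $K<(n-1)\Delta$ rounds fails in some dimension.

**Step 1: the instance.** Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in $\mathbb R^d$. Put

$$h=\frac R{\sqrt n},\qquad\beta=\frac h{4n},\qquad\tau=\frac\beta{2R},\qquad u_0(x)=h,\qquad u_j(x)=\langle v_j,x\rangle.$$

For $1\le j\le n$, *constraint $j$* is $u_{j-1}(x)-u_j(x)\le\beta$. Let $C_1$ be the set of points of $\mathcal B$ that satisfy the odd constraints. Let $C_2$ be the set of points of $\mathcal B$ that satisfy the even ones.

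On $\mathbb R^d\times\mathbb R$, define

$$\varphi_q(x)=\psi\big(\tfrac12\operatorname{dist}(x,C_q)\big),\qquad f^i(x,w)=c\big(\varphi_q(x)+(-1)^q\zeta w\big)\quad(i\in I_q).$$

All other agents hold the zero function. These functions are convex, and $F=\omega(\varphi_1+\varphi_2)$.

The point $(h\sum_jv_j,\,0)$ has norm $R$ and value $F^*=0$. The mean norm of the local gradients there is $2\omega\zeta\le\zeta$.

**Step 2: smoothness.** Let $\Gamma(v)=(e^{\|v\|}-1)\operatorname{dir}(v)$, whose Jacobian has norm $e^{\|v\|}$. With $P_q$ the projection onto $C_q$,

$$\nabla\varphi_q(x)=\tfrac12\Gamma\big(\tfrac12(x-P_qx)\big).$$

The map $x\mapsto x-P_qx$ is nonexpansive. So for $0<\|y-x\|\le1$,

$$\begin{aligned}\frac{\|\nabla\varphi_q(y)-\nabla\varphi_q(x)\|}{\|y-x\|}&\le\frac{\sqrt e}4\,e^{\operatorname{dist}(x,C_q)/2}=\frac{\sqrt e}4+\frac{\sqrt e}2\|\nabla\varphi_q(x)\|\\&\le L_0+\frac\zeta2+\frac{\sqrt e}2\|\nabla\varphi_q(x)\|\le L_0+\sqrt{\zeta^2+\|\nabla\varphi_q(x)\|^2}.\end{aligned}$$

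The last step is the Cauchy–Schwarz inequality with $(1+e)/4<1$.

Assumption 2 therefore holds with $L_0^i=cL_0$ on $I_1\cup I_2$. For the other agents, take $L_0^i=0$ in the general case and $L_0^i=L_0$ in the uniform case. The dependence on $w$ is known and does not affect $F$, so we omit $w$ below.

**Step 3: a point that misses $v_n$ has large error.** We show that

$$|u_n(x)|\le\tau\|x\|\quad\Longrightarrow\quad F(x)\ge\tfrac94\epsilon.\tag{13}$$

If $\|x\|>2R$, then both distances $\operatorname{dist}(x,C_q)$ exceed $R$.

Otherwise $u_n(x)\le\beta\le h/4$. The violations $s_j=(u_{j-1}(x)-u_j(x)-\beta)_+$ then sum to at least $h/2$. Constraints of the same parity have orthogonal normals of norm at most $\sqrt2$. Hence

$$\operatorname{dist}(x,C_1)^2+\operatorname{dist}(x,C_2)^2\ge\frac12\sum_js_j^2\ge\frac{h^2}{8n}=\frac{R^2}{8n^2}.$$

In either case, one of the two distances is at least $R/(4n)\ge12r$. Since $\psi(2u)\ge(e^u-1)^2$ for $u\ge0$,

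$$F(x)\ge\tfrac14\psi(6r)\ge\tfrac14(e^{3r}-1)^2\ge\tfrac94(e^r-1)^2=\tfrac94\epsilon.$$

**Step 4: each new direction costs $\Delta$ rounds.** Assign stage $t$ to epoch $\lfloor t/\Delta\rfloor+1$. Only epochs $1,\dots,n-1$ occur.

Define a *truncated run* of the method, in which the oracles in epoch $k$ omit all constraints with index greater than $k$. For the group $I_q$, let $k'\in\{k-1,k\}$ have the parity of $q$. This group's truncated set depends only on $v_1,\dots,v_{k'}$, and its omitted constraints have index at least $k'+2$.

In the truncated run, $v_k$ enters no oracle answer before stage $(k-1)\Delta$. During epoch $k$, it enters only the answers of the group that owns constraint $k$. It cannot influence the other group before stage $k\Delta$. So every query of $I_q$ in epoch $k$ is a function of the seed and $v_1,\dots,v_{k'}$. Likewise, the output $\hat x^1$ is a function of the seed and $v_1,\dots,v_{n-1}$.

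For such a query $x$, let $x^\perp$ be its component orthogonal to $v_1,\dots,v_{k'}$. Call the query *good* if

$$|\langle v_j,x^\perp\rangle|\le\tau\|x^\perp\|\quad\text{for all }j>k'.$$

Use the same definition for the output, with $k'=n-1$.

Given the seed and $v_1,\dots,v_{k'}$, each later $v_j$ is uniform on the unit sphere of the orthogonal complement. By Chebyshev's inequality, a given query or the output fails to be good with probability at most $n/((d-n)\tau^2)$. There are at most $NM(K+1)$ queries. So for large $d$, with probability at least $1/2$, all queries of the two groups and the output are good.

Let $x$ be a good query and $p$ its projection onto the truncated set. This set is invariant under orthogonal maps that fix $v_1,\dots,v_{k'}$. By uniqueness of the projection, $p\in\operatorname{span}(v_1,\dots,v_{k'},x)$. Thus $p^\perp$ is a multiple of $x^\perp$ with norm at most $R$, and

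$$|u_j(p)|\le\tau R=\beta/2\quad\text{for all }j>k'.$$

So $p$ satisfies every omitted constraint of its group, and it is also the projection of $x$ onto $C_q$. The true and truncated oracles therefore give the same answer at $x$.

By induction over the queries, the true and truncated runs coincide on the good event. On that event, (13) applies to the output. Hence $\mathbb EF(\hat x^1)-F^*\ge\frac98\epsilon$, and some fixed choice of $v_1,\dots,v_n$ gives expected error greater than $\epsilon$. ∎

### A.4 Proof of Corollary 2

A two-agent instance $(f^1,f^2)$ gives the $N$-agent instance $(\frac N2f^1,\frac N2f^2,0,\dots,0)$, which has the same parameters and the same $F$. Two adjacent agents can simulate the given method on it in $2J$ rounds by exchanging each oracle answer. By Theorem 2, either $Q<200$ or $2J\ge Q/100$. Since $Q\ge S$, we obtain $1+J=\Omega(1+S)$.

For the remaining term we use [8, Theorem 4.10]. It concerns convex differentiable functions with a minimizer of norm at most $R$ such that, for all $x,y$,

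$$\|\nabla f(y)-\nabla f(x)\|\le\Big(L_0'+L_1'\sup_{v\in[x,y]}\|\nabla f(v)\|\Big)\|y-x\|.$$

If $L_0'R^2\ge\epsilon'$, every randomized first-order method that finds an $\epsilon'$-solution with probability at least $1/2$, using $J$ queries in every dimension, satisfies $1+J=\Omega(L_1'R)$.

Take $(L_0',L_1',\epsilon')=(L_0/2,L_1/2,2\epsilon)$. By [8, Lemma A.1(b)], these functions satisfy

$$\|\nabla f(y)-\nabla f(x)\|\le\big(L_0'+L_1'\|\nabla f(x)\|\big)\frac{e^{L_1'\|y-x\|}-1}{L_1'}.$$

For $\|y-x\|\le1/L_1$, the right side is at most $(L_0+L_1\|\nabla f(x)\|)\|y-x\|$. So $(Nf,0,\dots,0)$ satisfies Assumption 2. By Markov's inequality, the given method finds a $2\epsilon$-solution of this instance with probability at least $1/2$. Hence $1+J=\Omega(L_1R)$. ∎

### A.5 Proof of Theorem 3

The second condition on $T$ gives $\Lambda\ge L+L_1\sigma$, so the rescaled problem is normalized. In the rescaled variables, the third condition reads $\sigma^2T^3\le NBR^2$. Lemma 3 and inequalities (4) and (5) hold along every sample path.

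Condition on the past and on the batches that define $\hat\lambda_k$. This fixes $a_k$, $G_k$, $z_k$ and the event $\{k<K\}$. The noise $\xi_k$ has conditional mean zero and conditional second moment at most $\sigma^2/(NB)$. The variables $\mathcal E_k$ are bounded, by (3) and (5). Since $\sum_ka_k^2\le T\sum_ka_k\le\frac32T^3$, we obtain for every $n$

$$\mathbb E\sum_{k<n\wedge K}\mathcal E_k\le\frac{\sigma^2}{NB}\cdot\frac32T^3\le\frac32R^2.$$

Summing (4) gives the analogue of (7):

$$\mathbb E\Phi_{n\wedge K}+\frac\kappa2\,\mathbb E\sum_{k<n\wedge K}a_k\theta_km_k\le\frac32R^2+9R^2+\frac32R^2=12R^2.$$

As $\Phi_k\ge-7R^2$, monotone convergence shows that the expected number of clipped iterations is at most $570T$. With Lemma 3(c), this gives $\mathbb EK\le650T$.

In particular, $K$ is finite almost surely, and Fatou's lemma gives $\mathbb E\Phi_K\le12R^2$. By (8), $\mathbb EZ\le19\eta$, where $\eta=R^2/T^2\le1/100$. The middle expression in (9) is affine in $Z$, so taking expectations gives

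$$\mathbb EF(x_K^j)-F^*\le100\eta.$$

This is the target accuracy after rescaling. ∎
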